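# Classical shadows for local operators of unknown shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entangled measurement bases can learn a Pauli operator of weight $k$ with far fewer than the $3^k$ samples used by random Pauli measurements. We ask whether this gain survives when the shape of the support is disclosed only after the experiment. Consider a family of paths or trees on a periodic lattice, closed under translations and under taking connected pieces, with about $\mu^k$ shapes of size $k$. We show that Bell measurements between distant qubits achieve a squared shadow norm of at most $(3\mu)^{k/2+o(k)}$. For large $k$, this gives $2.84^k$ for all self-avoiding strings on the square lattice and $2.36^k$ on the honeycomb lattice. The threshold $\mu=3$ is sharp: if the support contains one qubit from each of $k$ disjoint triples, the optimal worst-case squared shadow norm is exactly $3^k$. For arbitrary connected supports, nearest-neighbor Bell measurements give an exponential gain on every graph of degree at most three, whereas on the cubic lattice single-copy measurements gain at most a factor $O(\sqrt k)$. For directed supports in $\mathbb Z^d$, an exponential gain is possible if and only if $d\le 2$.

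## 1 Introduction

Classical shadows separate the collection of data from the choice of what to estimate [1]. Copies of a state are measured in random bases, and the observables are named afterwards. With random single-qubit Pauli bases, a Pauli operator of weight $k$ costs of order $3^k$ samples, wherever its qubits lie.

Entangled bases can do much better. Ippoliti [2] showed that Bell measurements on a dimer covering lower the cost to $3^{k/2}$ when the support is a union of dimers, and that GHZ measurements on larger blocks approach $(3/2)^k$. Shallow circuits give a related gain for intervals on a chain [3–5]. These results suggest that geometric locality is what makes the gain possible. An interval, however, also has a known shape. A Wilson line in two dimensions can take exponentially many shapes, and no single dimer covering fits them all.

In this work we ask whether $3^k$ can be beaten when the support is local but its shape is unknown at measurement time. The protocol may depend on the lattice, on $k$ and on the family of allowed supports, and it must work for every member of the family.

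We find a threshold at three choices per site. Below it, a string can be Bell-measured against itself, by pairing stretches that have the same shape (Sec. 2). At three choices, there are families for which no single-copy measurement improves on random Pauli bases (Sec. 4). Together with a nearest-neighbor protocol (Sec. 3), this decides the question for several natural families, which are listed in Table 1.

### 1.1 Review

A *Bell protocol* draws a random set $M$ of disjoint pairs of qubits, called dimers, and applies independent random single-qubit Clifford gates. Each dimer is then measured in the Bell basis, and every other qubit in the computational basis.

A dimer measures a given two-body Pauli operator with probability $1/3$ and never measures a one-body operator [2]. An unpaired qubit measures a given one-body operator with probability $1/3$. Hence a Pauli operator $P$ with support $A$, $|A|=k$, is measured with probability

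$$
\lambda_A=3^{-k}\,\mathbb E_M\!\left[3^{m(A)}\,\mathbf 1\{\text{no dimer has exactly one end in }A\}\right], \tag{1}
$$

where $m(A)$ counts the dimers inside $A$. The usual unbiased estimator has second moment $\|P\|_{\rm sh}^2=1/\lambda_A$, the squared shadow norm. A set $\mathcal P$ of operators is learned to additive error $\epsilon$ from $O(\epsilon^{-2}\log|\mathcal P|\,\max_P\|P\|_{\rm sh}^2)$ copies [1].

To compare with arbitrary measurements, let $\mathcal F$ be a family of $k$-site supports, and let $\mathcal P$ contain all Pauli operators with support in $\mathcal F$. Define the *cost*

$$
C(\mathcal F)=\Big[\min_\pi\max_\psi\ \mathbb E_{P\sim\pi}\langle\psi|P|\psi\rangle^2\Big]^{-1},
$$

where $\pi$ ranges over distributions on $\mathcal P$. Chen, Gong and Ye [6, Theorem 3] proved that learning $\mathcal P$ to small error $\epsilon$ with single-copy measurements, even adaptive ones, requires $\Omega(C/\epsilon^2)$ copies, and that $O(C\log|\mathcal P|/\epsilon^2)$ copies suffice.

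In any locally scrambled ensemble, $\|P\|_{\rm sh}^{-2}$ is the average of $\langle\psi|P|\psi\rangle^2$ over the measured basis states. Therefore $\max_P\|P\|_{\rm sh}^2\ge C(\mathcal F)$. In particular, random Pauli bases show that $C(\mathcal F)\le 3^k$.

Lower bounds are conveniently written in terms of the sector length

$$
S_A(\rho)=\sum_{\operatorname{supp}P=A}\operatorname{Tr}(\rho P)^2 .
$$

Drawing $A$ from any distribution on $\mathcal F$, and then drawing its Pauli labels uniformly, gives

$$
C(\mathcal F)\ \ge\ \frac{3^k}{\max_\rho\ \mathbb E_A\,S_A(\rho)}. \tag{2}
$$

## 2 Shape-matching Bell shadows

### 2.1 Protocol

A periodic lattice has sites $\mathbb Z^d\times\{1,\dots,q\}$ and a translation-invariant set of edges. Each edge changes each coordinate by at most $r$, where $r\ge1$ is an integer.

A *shape class* is a translation-invariant family of finite subtrees of the lattice that contains all single sites and is closed under taking subtrees. Its *shapes* are the vertex sets of these trees. Let $a_n$ count the $n$-site shapes up to translation. The *growth constant* is $\mu=\limsup_n a_n^{1/n}$. The main example is the class of self-avoiding paths, whose shapes we call *strings*.

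Fix an integer $\ell\ge r$ and put $\kappa=(1+4dr)/\ell$. The dimers are drawn as follows.

1. Tile the lattice by cubic *boxes* of side $\ell$, each with $V=q\ell^d$ sites. Group the boxes into cubic *cells* of side $L=4drk\ell$. Shift both tilings by one uniformly random vector modulo $L$.
2. In each cell, choose a *plan* uniformly at random. A plan is a connected set of at most $\kappa k$ boxes, each marked left, right or idle, with equally many left and right boxes. Here each box is adjacent to the $D=3^d-1$ boxes around it.
3. Choose a uniformly random bijection from the left boxes to the right boxes. Pair each qubit of a left box with its translate in the assigned right box. Leave all other qubits unpaired.

On a finite region, we discard any dimer that leaves the region. This cannot decrease $\lambda_A$ for supports inside it.

### 2.2 Sample complexity

**Theorem 1.** *Fix a periodic lattice, a shape class with growth constant $\mu\ge1$, and a number $\nu>\mu$. There are $\ell$, $k_0$ and $\eta>0$ such that, for $k\ge k_0$, the protocol satisfies*

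$$
\|P\|_{\rm sh}^2\le(3\nu)^{k/2}
$$

*whenever the support of $P$ is a connected set of $k$ sites that can be partitioned into at most $\eta k$ shapes. The bound is independent of the location of $P$ and of the system size.*

*Proof.* Take $\eta=1/\ell$, with $\ell$ to be chosen at the end. Let $A$ be the support. Extend the trees of its shapes to a spanning tree of $A$, which has $k-1$ edges.

*The shift.* A given edge joins different boxes with probability at most $dr/\ell$, and different cells with probability at most $dr/L$. By Markov's inequality and a union bound, with probability at least $1/2$ the set $A$ lies in one cell and at most $4drk/\ell$ tree edges join different boxes. Fix such a shift.

Cutting these edges partitions $A$ into at most $\kappa k$ shapes, each inside one box. So $A$ visits at most $\kappa k$ boxes, and these form a connected set. For each visited box $B$, let the *pattern* $\alpha_B$ be the set $A\cap B$ translated to a reference box.

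*Weights for patterns.* Choose $\nu_0$ with $\mu<\nu_0<\nu$, so that $Y=\sum_n a_n\nu_0^{-n}$ is finite. Put $\theta=1/(2VY)$, which is at most $1$ for large $\ell$. For a nonempty pattern $\alpha$, define

$$
w(\alpha)=\nu_0^{-|\alpha|}\sum_{j\ge1}\theta^{\,j}\ \#\{\text{ordered partitions of }\alpha\text{ into }j\text{ shapes}\}.
$$

A shape has at most $V$ translates inside a box. Consequently

$$
\sum_\alpha w(\alpha)\le\sum_{j\ge1}(\theta VY)^j=1,
\qquad
\prod_B w(\alpha_B)\ge\theta^{\kappa k}\nu_0^{-k}, \tag{3}
$$

where the second bound uses the partition of $A$ found above.

*The plan.* Suppose that pattern $\alpha$ occurs in $n_\alpha$ visited boxes. Mark $h_\alpha=\lfloor n_\alpha/2\rfloor$ of them left, another $h_\alpha$ right, and any remaining one idle. This defines one particular plan.

A connected set of $n$ boxes can be traversed by a walk of fewer than $2n$ steps, and a cell contains $(4drk)^d$ boxes. The number of plans in a cell is therefore at most

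$$
K=2(4drk)^d(3D^2)^{\kappa k}.
$$

Our plan is drawn with probability at least $1/K$.

*The bijection.* Let $h=\sum_\alpha h_\alpha$. The probability that every left box is assigned a right box with the same pattern is

$$
\frac{\prod_\alpha h_\alpha!}{h!}\ \ge\ \prod_\alpha w(\alpha)^{h_\alpha}\ \ge\ \Big(\prod_B w(\alpha_B)\Big)^{1/2}. \tag{4}
$$

The first inequality holds because a single term of the multinomial expansion of $(\sum_\alpha w(\alpha))^h\le1$ is at most $1$. The second uses $w\le1$ and $h_\alpha\le n_\alpha/2$.

When this event occurs, no dimer has exactly one end in $A$. There are at most $2^V$ idle boxes, so $2m(A)\ge k-V2^V$. Substituting Eqs. (3) and (4) into Eq. (1) gives

$$
\|P\|_{\rm sh}^2\le 4\cdot3^{V2^V/2}\,(4drk)^d\left[\sqrt{3\nu_0}\,\big(3D^2\sqrt{2VY}\big)^{\kappa}\right]^k .
$$

Since $\kappa\log V\to0$ as $\ell\to\infty$, we can fix $\ell$ so that the bracket is smaller than $\sqrt{3\nu}$. The prefactor is then polynomial in $k$ and is absorbed for $k\ge k_0$. ∎

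The exponent has a simple interpretation. Guessing the whole shape would cost $\mu^k$. The protocol instead guesses a coarse outline, which is cheap, and bets that half of the string repeats the other half. This bet costs $\mu^{k/2}$, and the Pauli labels cost a further $3^{k/2}$. The total is the square root of the number of operators, $(3\mu)^k$.

The bound is asymptotic. Its overhead is large, and the dimers join qubits up to $O(k)$ sites apart.

### 2.3 Some use cases

**Wilson lines and loops.** For strings, $\mu$ is at most the connective constant of the lattice. The site set of a simple loop is also a string. On the square lattice $\mu<2.68$ [7], and on the honeycomb lattice $\mu\le\sqrt{2+\sqrt2}$ [8]. For large $k$, a single protocol therefore learns all string and loop operators with

$$
\|P\|_{\rm sh}^2\le2.84^k\ \ \text{(square)},\qquad \|P\|_{\rm sh}^2\le2.36^k\ \ \text{(honeycomb)}.
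$$

**Chains with holes.** Allow up to $h$ identity factors between consecutive sites of the support. These supports are monotone paths on a chain with edges of range $h+1$, so $\mu=h+1$. For $h=0$ we recover the exponent $3^{k/2}$ of Ref. [2]. For $h=1$ we get $6^{k/2+o(k)}$, for every placement of the holes.

**Staircases.** For strings on the square lattice that step only up or right, the same exponent has a nearest-neighbor realization. Group the antidiagonals into consecutive pairs, choosing one of the two groupings at random. In each pair, independently, place all dimers horizontally or all vertically. A staircase of even size $k$ is a union of dimers with probability $2^{-1-k/2}$. Thus $\|P\|_{\rm sh}^2=2\cdot6^{k/2}$, which is below $3^k$ from $k=4$ on.

## 3 Nearest-neighbor dimers

A second mechanism works for branched supports as well. Let $G$ be a finite graph of maximum degree at most $z$. Draw a matching $M$ of $G$ with probability proportional to $t^{|M|}$, as in the monomer–dimer model [9].

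For an induced subgraph $H$, write $Z_H(t)=\sum_M t^{|M|}$, summed over the matchings of $H$. Equation (1) becomes

$$
3^k\lambda_A=Z_A(3t)\,\frac{Z_{G-A}(t)}{Z_G(t)}. \tag{5}
$$

**Proposition 2.** *Let $A$ have $k$ sites and $E_A$ internal edges.*

*(a) For every $t>0$,*

$$
3^k\lambda_A\ge\exp\!\big[t(4E_A-zk)-9z^2t^2k\big].
$$

*(b) If $z=3$, $t=1/30$ and $A$ is connected, then*

$$
\|P\|_{\rm sh}^2\le\tfrac{11}{10}\,3^k\big(\tfrac{64}{65}\big)^{k-1}\le1.12\cdot2.96^k .
$$

*Proof.* The recursion $Z_H=Z_{H-v}+t\sum_{u\sim v}Z_{H-v-u}$ gives

$$
1+\frac{t\deg_Hv}{1+(z-1)t}\ \le\ \frac{Z_H(t)}{Z_{H-v}(t)}\ \le\ 1+t\deg_Hv . \tag{6}
$$

The upper bound follows from $Z_{H-v-u}\le Z_{H-v}$. The lower bound follows by applying the upper bound to $u$ in $H-v$.

(a) Delete the sites of $A$ from $G$ one at a time. Their degrees at deletion sum to at most $zk-E_A$, so $\log(Z_G/Z_{G-A})\le t(zk-E_A)$.

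Now delete them from $A$ itself, where their degrees at deletion sum to $E_A$. Put $s=3t/(1+3(z-1)t)$, so that $3t-9zt^2\le s\le3t$. Using $\log(1+x)\ge x-x^2/2$ and $E_A\le zk/2$,

$$
\log Z_A(3t)\ge sE_A-\tfrac12z^2s^2k\ge3tE_A-9z^2t^2k .
$$

The claim follows from Eq. (5).

(b) Order $A$ so that every site after the first is adjacent to an earlier one. Deleting from $G$ in this order gives $Z_G/Z_{G-A}\le(1+3t)(1+2t)^{k-1}$. Deleting from $A$ in the reverse order gives $Z_A(3t)\ge[(1+9t)/(1+6t)]^{k-1}$. At $t=1/30$, the ratio $(1+9t)/[(1+6t)(1+2t)]$ equals $65/64$. ∎

Part (b) covers all connected operators on the honeycomb and heavy-hexagon lattices. It uses one layer of nearest-neighbor gates and does not depend on $k$.

On the square lattice, part (a) gives a gain only for supports with many cycles. Theorem 1 can often handle the remaining ones. Call $A\subset\mathbb Z^d$ *directed* if it has a root from which every site is reached, inside $A$, by steps $+\hat x_1,\dots,+\hat x_d$. Call $A$ a *closed net* if it is connected and each of its sites has at least two neighbors in $A$.

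**Corollary 3.** *There is a $\gamma<3$ such that, for all large $k$, one Bell protocol on the square lattice has $\|P\|_{\rm sh}^2\le\gamma^k$ for all $k$-site supports that are directed or are closed nets.*

*Proof.* Call a directed set *simple* if none of its sites has both predecessors in the set. Simple sets are trees, and their subtrees are simple.

If the root of a simple set has both children, their common successor is absent. Each child can then continue in only one direction. Let $F_n$ be the sum of $x^{|A|}$ over simple sets with a fixed root and at most $n$ sites. Splitting according to the number of children of the root gives

$$
F_{n+1}\le x\big(1+2F_n+x^2(1+F_n)^2\big),\qquad F_0=0.
$$

At $x=0.339$ we have $7x+16x^3<3$, so $F_n\le3$ for all $n$. Simple sets therefore have growth constant below $2.95$. Apply Theorem 1 with $\nu=2.96$ to the class of all paths and all simple sets, and let $\eta$ be the resulting constant.

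A directed support has $E_A-k+1$ sites with two predecessors. Removing the edges into these sites partitions it into $E_A-k+2$ simple sets.

A closed net has $J\le2(E_A-k)$ sites of degree above two. Deleting them leaves at most $4J+1$ paths or cycles, so the net can be partitioned into at most $5J+1$ strings.

In both cases, $A$ is a disjoint union of at most $10(E_A-k)+11$ shapes. If this number is at most $\eta k$, Theorem 1 applies. Otherwise, for large $k$, we have $E_A\ge(1+\beta)k$ with $\beta=\eta/20$. Proposition 2(a) with $z=4$ and $t=\beta/72$ then gives $3^k\lambda_A\ge e^{\beta^2k/36}$. Choosing between the two protocols with a fair coin costs a factor of two. ∎

## 4 Beyond Bell measurements

The bound of Theorem 1 reaches $3^k$ at $\mu=3$. We now show that this is a limit on all single-copy measurements.

### 4.1 Three choices per site

**Theorem 4.** *Let $L_1,\dots,L_k$ be disjoint sets of qubits, each partitioned into triples. Choose $v_1,\dots,v_k$ in turn, with $v_j$ uniform in a triple of $L_j$. The triple used at step $j$ may be any function of $v_1,\dots,v_{j-1}$. Then every state $\rho$ satisfies*

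$$
\mathbb E\,S_{\{v_1,\dots,v_k\}}(\rho)\le1 .
$$

*Consequently, $C(\mathcal F)=3^k$ for every family $\mathcal F$ of $k$-site supports that contains all possible outcomes of this process.*

*Proof.* Let $\Phi_j(\rho)=\mathbb E\,S_{\{v_1,\dots,v_j\}}(\rho)$, so that $\Phi_0=1$. Assume that $\Phi_{j-1}\le1$ on all states, and fix $\rho$. Write

$$
\Phi_{j-1}(\rho)=\sum_i p_i\operatorname{Tr}(\rho\,O_i)^2 .
$$

Here $i$ runs over histories $(v_1,\dots,v_{j-1})$ together with their Pauli labels, $O_i$ is the corresponding operator, and $p_i$ is the probability of the history. Let $\Gamma_i\subset L_j$ be the triple that follows this history.

For each $u\in L_j$, define a positive semidefinite quadratic form on $\mathbb R^3$,

$$
G_u(\mathbf n)=\sum_{i:\,u\in\Gamma_i}p_i\operatorname{Tr}\!\big(\rho\,O_i\ \mathbf n\cdot\boldsymbol\sigma_u\big)^2 ,
$$

with eigenvalues $g_1(u)\ge g_2(u)\ge g_3(u)$. Then

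$$
\Phi_j(\rho)=\frac13\sum_{u\in L_j}\big[g_1(u)+g_2(u)+g_3(u)\big]. \tag{7}
$$

Order each triple as $(u_1,u_2,u_3)$. For $a=1,2,3$ in turn, choose a unit vector $\mathbf n_{u_a}$ in the span of the top $a$ eigenvectors of $G_{u_a}$, such that

$$
\operatorname{Tr}\!\big[\rho\,(\mathbf n_{u_a}\!\cdot\boldsymbol\sigma_{u_a})(\mathbf n_{u_b}\!\cdot\boldsymbol\sigma_{u_b})\big]=0\qquad\text{for all }b<a. \tag{8}
$$

These are $a-1$ homogeneous linear conditions in a space of dimension $a$, so a solution exists. It satisfies $G_{u_a}(\mathbf n_{u_a})\ge g_a(u_a)$.

Measure $\mathbf n_u\cdot\boldsymbol\sigma_u$ on every $u\in L_j$. Let $s=(s_u)$ be the $\pm1$ outcomes and $\rho_s$ the conditional state. Put $f_i(s)=\operatorname{Tr}(\rho_sO_i)$. Since $O_i$ acts outside $L_j$,

$$
\operatorname{Tr}(\rho\,O_i\ \mathbf n_u\cdot\boldsymbol\sigma_u)=\mathbb E_s[s_uf_i(s)] .
$$

By Eq. (8), the three outcomes within any triple are orthonormal random variables. Bessel's inequality gives $\sum_{u\in\Gamma_i}(\mathbb E_s[s_uf_i])^2\le\mathbb E_s[f_i^2]$. Multiplying by $p_i$ and summing over $i$,

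$$
\sum_{\text{triples}}\big[g_1(u_1)+g_2(u_2)+g_3(u_3)\big]\le\sum_{u\in L_j}G_u(\mathbf n_u)\le\mathbb E_s\,\Phi_{j-1}(\rho_s)\le1 .
$$

Apply this bound to the three cyclic rotations of the orderings and add the results. Every eigenvalue of every $G_u$ appears exactly once, so Eq. (7) gives $\Phi_j(\rho)\le1$. This completes the induction. The statement about $C(\mathcal F)$ follows from Eq. (2). ∎

The theorem has the following consequences.

- **The threshold is sharp.** Divide a chain into blocks of $q$ qubits, and let the support contain one qubit from each of $k$ consecutive blocks. These supports form a shape class with $\mu=q$. Theorem 1 gives an exponential gain for $q\le2$. For $q\ge3$, the cost is exactly $3^k$ for every $k$.
- **Short holes can remove the whole gain.** Taking $q=3$ shows that the cost is exactly $3^k$ on a chain of at least $3k$ qubits, once holes of length up to four are allowed.
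- **Strings in three dimensions.** Allow a string in $\mathbb Z^d$, $d\ge3$, to step between any two corners of a unit cube. The triples $\{(0,0,j),(1,0,j),(0,1,j)\}$ show that the cost is exactly $3^k$.
- **Regular trees.** On a sufficiently deep regular tree of degree $z\ge4$, we may use three children of the current site at each step, so connected supports cost exactly $3^k$. Proposition 2(b) gives an exponential gain for $z\le3$.

### 4.2 The cubic lattice

With nearest-neighbor steps on the cubic lattice, the triples that follow different sites overlap, and Theorem 4 does not apply. We use a different argument, in which the walk is decorated with random side sites.

**Theorem 5.** *There is a constant $c>0$ such that, for $k\ge3$ and any region containing a cube of side $k$ in lattice coordinates,*

$$
C(\mathcal F)\ge c\,3^k/\sqrt k
$$

*for each of the following families of $k$-site supports: directed supports in $\mathbb Z^d$ with $d\ge3$, connected supports in $\mathbb Z^d$ with $d\ge3$, and strings on the face-centered cubic lattice.*

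*Proof.* Start from a fixed site $v_0$. At each step $j=1,\dots,n$, choose $v_j$ uniformly among the three sites $v_{j-1}+\hat x_a$, $a=1,2,3$. Include each of the other two sites independently with probability $1/4$. Let $A$ consist of the walk and the included side sites.

Different steps involve different sites, since the coordinate sum increases at each step. Hence $|A|=1+n+\operatorname{Bin}(2n,1/4)$.

The set $A$ is directed, and therefore connected. On the face-centered cubic lattice, take the $\hat x_a$ to be primitive vectors at mutual angles of $60^\circ$. The three candidates at each step are then mutually adjacent. Visiting the side sites of step $j$ just before $v_j$ shows that $A$ is a string.

On two copies of a qubit $u$, the operator $W_u=\sum_a\sigma_u^a\otimes\sigma_u^a$ equals $1$ on the triplet and $-3$ on the singlet. These operators commute, so

$$
S_A(\rho)=\operatorname{Tr}\Big[\rho^{\otimes2}\prod_{u\in A}W_u\Big]=\mathbb E_T\,(-3)^{|A\cap T|}. \tag{9}
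$$

Here $T$ is the random set of sites found in the singlet state when all $W_u$ are measured on $\rho^{\otimes2}$. Its distribution does not depend on $A$.

Fix $T$ and the walk, and average over the side sites. A potential side site outside $T$ contributes a factor $1$. One inside $T$ contributes $\frac34+\frac14(-3)=0$. Therefore

$$
\big|\mathbb E_A(-3)^{|A\cap T|}\big|\le3\ \mathbb E_{\rm walk}\prod_{j=1}^nX_j,
$$

where the factor $3$ accounts for $v_0$ and

$$
X_j=3^{\mathbf 1\{v_j\in T\}}\ \mathbf 1\{\text{neither unchosen candidate at step }j\text{ lies in }T\}.
$$

Condition on the first $j-1$ steps, and count the candidates at step $j$ that lie in $T$.

- If there are none, then $X_j=1$.
- If there is exactly one, then $X_j=3$ with probability $1/3$, and $X_j=0$ otherwise.
- If there are two or three, then $X_j=0$.

The conditional mean of $X_j$ is at most $1$ in every case. So $\mathbb E\prod_jX_j\le1$, and Eq. (9) gives $\mathbb E_AS_A(\rho)\le3$ for every state.

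Take $n=\lfloor2(k-1)/3\rfloor$. Then $k-1-n$ is within $3/2$ of the binomial mean $n/2$, and Stirling's formula gives $\Pr(|A|=k)\ge3c/\sqrt k$ for some constant $c>0$. Since $S_A\ge0$, conditioning on $|A|=k$ yields $\mathbb E[S_A\mid|A|=k]\le\sqrt k/c$. Equation (2) completes the proof. ∎

Corollary 3 and Theorem 5 together show that directed supports in $\mathbb Z^d$ admit an exponential improvement over random Pauli measurements exactly when $d\le2$. The case $d=1$ is covered by Proposition 2(b).

## 5 Discussion

### 5.1 Summary

Knowing the shape of an operator is not necessary for an exponential gain from entangled measurements, and geometric locality is not sufficient. A growth constant below three guarantees a gain for any shape class, and the number three cannot be increased. The condition is not necessary for every family, since short-range dimers supply a separate mechanism.

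| Supports of size $k$ | Lattice | Cost $C$ |
|---|---|---|
| Strings | Honeycomb | $\le2.36^k$ for large $k$ |
| Strings | Square | $\le2.84^k$ for large $k$ |
| Directed sets and closed nets | Square | $\le\gamma^k$ for some $\gamma<3$ and large $k$ |
| Connected sets | Degree $\le3$ | $\le1.12\cdot2.96^k$ |
| Holes of length $\le1$ | Chain | $\le6^{k/2+o(k)}$ |
| Holes of length $\le4$ | Chain | $=3^k$ |
| Strings with diagonal steps | $\mathbb Z^d$, $d\ge3$ | $=3^k$ |
| Directed or connected sets | $\mathbb Z^d$, $d\ge3$ | $\Omega(3^k/\sqrt k)$ |
| Strings | Face-centered cubic | $\Omega(3^k/\sqrt k)$ |

*Table 1. The upper bounds are achieved by Bell protocols. The lower bounds hold for all single-copy measurements, on systems large enough to contain the supports used in Sec. 4.*

### 5.2 Connections with prior work

#### Protocols for local operators

The Bell eigenvalues behind Eq. (1) are due to Ippoliti [2]. That work treats supports compatible with a chosen covering, and also typical intervals with random holes. Our bounds hold for every support in the family.

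Shallow shadows gain when the volume of a support is sufficiently large compared with its boundary [5], which is not the case for a thin string in two dimensions. Holographic shadows remove the need to know the length scale [10]. Contractive unitaries with sliding blocks remove the need to know the location of an interval [11, 12]. To our knowledge, no earlier protocol achieves a base below three for all planar strings, or for all connected operators on a two-dimensional lattice.

The idea that repeated letters give a square-root bound appears in Alon and Lubetzky's study of Xor graph powers [13]. Theorem 1 adapts it to supports that wander through a lattice, where the repeated pieces must also be located.

#### Lower bounds

We rely on the characterization of Ref. [6], which also gives the base $3/2$ for a single known support. Xu et al. [14] develop graph-theoretic and numerical methods for evaluating this cost, including for two-qubit measurements.

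The closest lower bound is that of King, Gosset, Kothari and Babbush [15]. They obtain $3^k$ for the family of all weight-$k$ operators from the anticommuting ternary-tree construction of Jiang et al. [16], which uses exponentially many qubits in $k$. Such a tree cannot be embedded in a finite-dimensional lattice with edges of bounded length. Theorem 4 contains the tree case, but it also lets different histories reuse the same qubits. It therefore applies to a chain of $3k$ qubits.

Its $k=2$ case follows from a monogamy relation of Wyderka and Gühne [17]. The singlet representation in Eq. (9) is a known form of Rains' shadow enumerators [18, 19].

### 5.3 Future directions

Two natural families remain undecided here. The first is nearest-neighbor strings on the simple cubic lattice. A version of Theorem 4 for overlapping triples would settle this case. The second is arbitrary connected supports on the square and triangular lattices. On the square lattice, the difficulty lies in highly branched supports with few cycles.

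We also do not determine the optimal base for planar strings. On the square lattice it lies between $3/2$ and $2.84$. The staircase protocol suggests looking for short-range versions of shape matching that give a gain at experimentally accessible weights.
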